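# Faithfulness at Equilibrium: Why Triple Interactions Appear and When They Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

The faithfulness assumption is usually defended by the fact that it fails only on a null set of parameters. This defence does not apply when some mechanisms adapt to the others. We determine what replaces it for discrete causal graphs in which some nodes are agents in Nash equilibrium, each with a goal that may depend directly on its action and its observations. Here, xor-type violations occur on open sets of parameters. We introduce a polynomial-time extension of $d$-separation and prove that, for almost all parameters, it accounts for every conditional independence at every equilibrium. It is exact when agents mix completely and goals are binary. We further show that every edge is visible in an interaction of at most four variables. Three suffice, so that $2$-adjacency faithfulness holds, unless an agent observes another agent with the same goal. Both bounds are sharp. Finally, for simultaneous moves with distinct binary goals, we recover the mixing agents, their goals and the Markov equivalence class from independence tests alone.

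## 1 INTRODUCTION

Constraint-based causal discovery reads separations in an unknown graph $G$ off independencies in a distribution $P$. The faithfulness assumption licenses this step (Spirtes et al., 2000). Its standard justification is the theorem of Meek (1995) that almost all choices of conditional probability tables are faithful. A long-standing objection is that controlled, evolved and economic systems do not choose their mechanisms independently (Hoover, 2001; Andersen, 2013).

One response is to assume less. Marx, Gretton and Mooij (2021) proposed *$2$-adjacency faithfulness*, which allows an edge to be visible only in a triple of variables, as in a noisy xor. They left open how often more than three variables are needed. Meek's theorem cannot tell us where to stop, since it dismisses triples and larger interactions alike. We need a theorem that says which violations adaptation produces, and which remain coincidences.

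```
(a)  X     Z          (b)  W --> X --> Z
      \   /                 \    |    /
       v v                   v   v   v
        Y                        Y
```

*Figure 1: Agents $X$ and $Z$ compete over a binary outcome $Y$. In (a), a mixed equilibrium makes all three variables pairwise independent. In (b), it can hide the edge $X\to Y$ from every triple. Both effects survive small changes to the mechanisms.*

We prove such a theorem for adaptation in the sense of Nash equilibrium. An agent randomizes only between actions that are equally good, so its action can be independent of the outcome that it causes (Figure 1). If the mechanism of the outcome changes, the equilibrium moves and restores the independence.

After fixing the model in Section 2, we discuss examples and earlier work in Section 3. In Section 4, we reduce generic equilibria to a graphical model. Section 5 gives a sound and complete separation criterion for this model, and with it the equilibrium version of Meek's theorem. In Section 6, we show that the hierarchy of higher-order adjacency assumptions collapses at four variables, whatever the number of agents or the in-degree. Section 7 turns these results into a discovery algorithm. All proofs are in the Supplementary Material.

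## 2 DAGS AND GAMES

### 2.1 Causal Graphs and Independence

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ variables, each with finitely many and at least two states. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ for its *family*. The ancestors $\mathrm{An}(v)$ and descendants $\mathrm{De}(v)$ include $v$. A distribution is *Markov* to $G$ if it is a product of *tables* $p_v(x_v\mid x_{\mathrm{Pa}(v)})$. Conditional independence is written $A\perp B\mid C$.

The *moral graph* joins any two nodes that lie in a common family. Disjoint sets $A$ and $B$ are $d$-separated given $C$ exactly if $C$ separates them in the moral graph of $G$ restricted to $\mathrm{An}(A\cup B\cup C)$. In that case $A\perp B\mid C$ holds in every Markov distribution (Lauritzen et al., 1990).

**Definition 1 (Association).** A set $A$ with $|A|\ge2$ is an *association* of $P$ if $a\not\perp b\mid O\setminus\{a,b\}$ for all distinct $a,b\in A$ and all $A\subseteq O\subseteq V$.

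Associations of size two and three are the $1$- and $2$-associations of Marx et al. (2021). *Adjacency faithfulness* says that every edge is an association. *$2$-adjacency faithfulness* says that every edge lies in an association of size at most three. Here we read their notion of a strict $2$-association as requiring that at least one of the two pairs is not an association, which covers their xor example with one biased coin. Hourican et al. (2026) also discuss a narrower reading.

### 2.2 Agents and Equilibria

We use a variant of multi-agent influence diagrams (Koller and Milch, 2003; Hammond et al., 2023) in which outcomes may have children.

**Definition 2 (Causal Game).** A *causal game* is a DAG in which some nodes are *agents*. Each agent $X$ has a *goal* $Y_X$, which is not an agent, and a non-constant utility $u_X$ on the states of $Y_X$. We require

$$\mathrm{Fa}(X)\subseteq \mathrm{Pa}(Y_X). \tag{1}$$

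An agent observes its parents, so (1) says that its goal may depend directly on what it does and sees. The graph is otherwise arbitrary, and agents may share a goal while valuing it differently.

The *parameters* are strictly positive tables $\theta$ for the non-agents, and *trembles* $\varepsilon_X(x\mid s)>0$ with $\sum_x\varepsilon_X(x\mid s)<1$, where $s$ ranges over the states of $\mathrm{Pa}(X)$. Trembles are minimal action probabilities, as in Selten (1975), and rule out deterministic relations. *Generic* means outside a Lebesgue null set of parameters.

**Definition 3 (Equilibrium).** An *equilibrium* $\pi$ assigns to each agent a table $\pi_X\ge\varepsilon_X$ that maximizes $E[u_X(Y_X)]$ among such tables, given all other tables.

Equilibria always exist by Kakutani's fixed point theorem, because each objective is linear in the agent's own table. Let

$$q_X(x,s)=E[u_X(Y_X)\mid X=x,\mathrm{Pa}(X)=s],\qquad \Sigma_{X,s}=\{x:\pi_X(x\mid s)>\varepsilon_X(x\mid s)\}.$$

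Neither $q_X$ nor the law of $\mathrm{Pa}(X)$ depends on $\pi_X$. Hence every equilibrium satisfies the *indifference equations*

$$q_X(x,s)=q_X(x',s)\qquad\text{for all }x,x'\in\Sigma_{X,s}. \tag{2}$$

An agent *mixes* if $|\Sigma_{X,s}|\ge2$ for some $s$. We call an equilibrium *flat* if every mixing agent has a binary goal and each of its sets $\Sigma_{X,s}$ contains all actions. In a flat equilibrium, (2) says that $X\perp Y_X\mid\mathrm{Pa}(X)$ for every mixing agent.

Our results and proofs also apply to strictly positive Nash equilibria without trembles, where the null set refers to $\theta$ alone. If agents have no parents, this covers *every* Nash equilibrium: discard the unused actions, and replace agents with one remaining action by constants. With binary goals, the resulting equilibrium is flat.

## 3 FAITHFULNESS AND HOW EQUILIBRIA VIOLATE IT

We start with two examples, whose calculations are in Supplementary Material S.1.

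### 3.1 Matching Pennies

**Example 1.** In Figure 1(a), give both agents $m$ actions and no trembles. Agent $X$ wants $Y=1$, and $Z$ wants $Y=0$. Draw the entries $P(Y=1\mid x,z)$ independently and uniformly. With probability $1-(m!)^2/(2m-1)!$, every Nash equilibrium makes $X,Y,Z$ pairwise independent but not mutually independent.

This is an *unfaithful triple* in the sense of Marx et al. (2021). Its probability is $1/3$ for $m=2$ and exceeds $0.96$ for $m=5$. The equality of winning probabilities across actions has been tested on tennis serves and penalty kicks (Walker and Wooders, 2001; Palacios-Huerta, 2003).

### 3.2 Bluffing

**Example 2.** In Figure 1(b), $W$ is a private card, $X$ a bet, $Z$ the reply and $Y$ the winner. All take values $\pm1$, and $u_X(y)=y=-u_Z(y)$. Let $W$ be fair and $E[Y\mid w,x,z]=z(2w-x)/4$. For all nearby tables and small trembles, there is a flat equilibrium in which both agents mix. Thus $X\perp Y\mid W$ and $Z\perp Y\mid X$. None of $\{X,Y\}$, $\{W,X,Y\}$ and $\{X,Z,Y\}$ is an association, so $2$-adjacency faithfulness fails on an open set.

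### 3.3 Earlier Work

Boeken et al. (2024) extend the typicality of faithfulness to nonparametric Bayesian networks, where the mechanisms still vary freely. Kennaway (2015) gives robust violations in control systems. Lee et al. (2026) extend the approach of Marx et al. to interactions of any order $k$, which the user must assume. Hourican et al. (2026) study which graphs remain compatible with $2$-adjacency faithfulness. In contrast, we derive the order of interaction from a model of how the violations arise.

For causal games, Hammond et al. (2023) give graphical criteria for dependencies between decision rules, and Kenton et al. (2023) discover agents by intervening on mechanisms. Dadgostari and Nazemi (2026) model equilibria by cyclic structural equations and obtain a separation criterion that is sound but in general incomplete. Our graphs stay acyclic, because the equilibrium determines the tables and not the realized values. To our knowledge, the generic independencies of such distributions have not been characterized before.

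## 4 TUNED GRAPHS

We first record the indifference of an agent as a mark on an edge.

**Definition 4 (Tuned Graph).** A *tuned graph* $(G,T)$ is a DAG with a set $T$ of edges $X\to Y$ that satisfy $\mathrm{Fa}(X)\subseteq\mathrm{Pa}(Y)$, where no node is both a head and a tail in $T$. Its model $\mathcal M(G,T)$ consists of all strictly positive distributions that are Markov to $G$ and satisfy $X\perp Y\mid\mathrm{Pa}(X)$ for each $X\to Y$ in $T$.

For an equilibrium $\pi$, let $T(\pi)$ consist of the edges $X\to Y_X$ of the mixing agents. The tables $\pi$ are implicit functions of all parameters, so they could conceivably create further cancellations anywhere in the graph. The next lemma excludes this.

**Lemma 1.** For generic parameters and every equilibrium $\pi$, each conditional independence of the equilibrium distribution holds throughout $\mathcal M(G,T(\pi))$.

The proof treats parameters and equilibria together as one manifold, an idea familiar from genericity arguments in game theory (Harsanyi, 1973). Condition (1) makes this manifold smooth, and it is also connected. A single dependent distribution on it therefore certifies dependence almost everywhere.

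## 5 $\tau$-SEPARATION

It remains to find all independencies of $\mathcal M(G,T)$. The effect of $X$ on $Y$ vanishes after averaging over the parents of $Y$ that $X$ does not see. It should reappear as soon as the variables under study carry information about those parents.

**Definition 5 (Silent Edge).** Let $O\subseteq V$, and let $X\to Y$ be in $T$ with $Y\in\mathrm{An}(O)$. Put $Q=\mathrm{Fa}(X)\cup\{Y\}$. Take the moral graph of $G$ restricted to $\mathrm{An}(O)$ and remove $Q$. The *region* $R$ of the edge is the union of the connected components that meet $\mathrm{Pa}(Y)$. The edge is *silent for $O$* if $R\cap O=\emptyset$.

**Definition 6 ($\tau$-Separation).** Given disjoint $A,B,C$, put $O=A\cup B\cup C$ and repeat the following steps until nothing changes.

1. Restrict the graph to $\mathrm{An}(O)$.
2. If some $X\to Y$ is silent for $O$, choose one and delete all edges from $\mathrm{De}(X)$ into $Y$.

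Deleted edges are also removed from $T$. We call $A$ and $B$ *$\tau$-separated* given $C$ if they are $d$-separated given $C$ in the final graph.

Step 2 occurs at most $|T|$ times, so the criterion takes polynomial time. As an illustration, add a node $U$ to Figure 1(a), with both original edges tuned. If $U$ is a child of $Y$, the edge $X\to Y$ is silent for $\{X,Y,U\}$, and $X\perp Y\mid U$. If $U$ is instead a child of $Z$, the region contains $U$, and the edge stays. Step 2 also captures cancelling paths, since it cuts the indirect paths from $X$ to $Y$ together with the direct one.

**Theorem 1.** For every tuned graph, $A\perp B\mid C$ holds throughout $\mathcal M(G,T)$ if and only if $A$ and $B$ are $\tau$-separated given $C$. In particular, the answer does not depend on the order of deletions.

The difficult direction is completeness. We cannot simply transmit a signal along an open path, because this would violate the constraints in $T$. Instead, we correct each table so that the constraints hold exactly. We then show that, for sufficiently rare events, a correction can cancel the signal only at a silent edge.

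Lemma 1 and Theorem 1 give our main result.

**Theorem 2 (Faithfulness at Equilibrium).** In every causal game, for generic parameters and every equilibrium $\pi$,

$$A\perp B\mid C\quad\Longrightarrow\quad A\text{ and }B\text{ are }\tau\text{-separated given }C\text{ in }(G,T(\pi)).$$

If $\pi$ is flat, the converse holds as well.

Without agents, this is Meek's theorem for discrete networks. No assumption is made on how the equilibrium is selected, and the variables outside $O$ may be latent.

Generically, an agent can be made indifferent only by the mixing of other agents. Keeping track of all of them therefore restores ordinary faithfulness.

**Corollary 1.** For generic parameters and every equilibrium, no edge of $T(\pi)$ is silent for a set $O$ that contains the families of all mixing agents. Hence, if $A\cup B\cup C$ contains these families, $A\perp B\mid C$ is equivalent to $d$-separation in $G$.

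## 6 WHEN TRIPLES SUFFICE

We can now determine how many variables are needed to see an edge. Let $\mathcal A(G,T)$ be the collection of sets $A$ such that

1. $v\in A\subseteq\mathrm{Fa}(v)$ for some node $v$, and
2. no $X\to Y$ in $T$ satisfies $\{X,Y\}\subseteq A\subseteq\mathrm{Fa}(X)\cup\{Y\}$.

**Theorem 3.** In every causal game, for generic parameters and every equilibrium $\pi$, the following hold.

(i) Every set in $\mathcal A(G,T(\pi))$ with at least two elements is an association. If $\pi$ is flat, there are no others.

(ii) Every edge of $G$ lies in an association of size at most four.

(iii) If no agent is a parent of another agent with the same goal, then $2$-adjacency faithfulness holds.

Part (iii) covers all games with simultaneous moves, and all sequential games with distinct goals. Example 1 shows that its conclusion cannot be improved to adjacency faithfulness. Example 2 shows that (ii) is sharp.

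The associations also tell us which tuned graphs have the same model. For $T=\emptyset$, the following is the characteristic imset criterion of Studený et al. (2010), and our proof follows their approach.

**Proposition 1.** For two tuned graphs on the same variables, $\mathcal M(G,T)=\mathcal M(G',T')$ if and only if $\mathcal A(G,T)=\mathcal A(G',T')$.

### 6.1 Failure without Condition (1)

Condition (1) cannot simply be dropped. Take a mixed equilibrium of Example 1 with $m=2$, in which $P(X=1)=p$. Let $X$ also observe independent binary roots $S_1,\dots,S_k$ that have no other children. For small $\eta\neq0$, the table

$$\pi_X(1\mid s)=p+\eta\prod_i(s_i-E[S_i])$$

still gives an equilibrium. Every proper subset of $\mathrm{Fa}(X)$ is mutually independent, and every association lies in a family. So the edge $S_1\to X$ needs an association of size $k+1$.

## 7 CAUSAL DISCOVERY

Corollary 1 suggests keeping the agents in every test, much as one conditions on context variables. For simultaneous moves, the violations of faithfulness also reveal who the agents are. Let $d$ bound the in-degree of $G$. Below, $S$ ranges over sets of size at most $d$ that avoid the tested pair.

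**Algorithm 1.** *Input:* an independence oracle, $d$, and optionally a set $D\subseteq V$.

1. If $D$ is not given, let it consist of all $X$ for which there are two further nodes $Y,Z$ with $X\perp Y$, $X\perp Z$, and $X\not\perp Y\mid S\cup\{Z\}$ for every $S$.
2. For each pair $a,b\in D$, test independence given every $S\subseteq D$. For each other pair, test it given every $S\cup(D\setminus\{a,b\})$. Join the pair if no test finds independence.
3. Orient each unshielded path $a-c-b$ as $a\to c\leftarrow b$ if $c$ is not in the separating set found for $a,b$.

**Theorem 4.** For generic parameters and every equilibrium $\pi$, Algorithm 1 uses $O(n^{d+3})$ tests and identifies the Markov equivalence class of $G$ in each of the following cases.

(i) The given set $D$ satisfies $D=\mathrm{An}(D)$ and contains all mixing agents but none of their goals.

(ii) No set is given, the agents have no parents and distinct goals, and $\pi$ is flat.

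In case (ii), Step 1 returns exactly the mixing agents, and the goal of each is its only neighbour that is independent of it.

In case (i), $D$ can be everything that is fixed before the outcomes are realized, such as $\{W,X,Z\}$ in Example 2. In case (ii), all Markov equivalent DAGs that keep the mixing agents as roots give the same model $\mathcal M$. Distinct goals are needed there: in Example 1, any of the three variables could be the goal of the other two.

## 8 CONCLUSION

We have shown that equilibrium behaviour violates faithfulness robustly, but only in ways that can be read off the graph. This gives $2$-adjacency faithfulness a justification of the kind that Meek's theorem gives faithfulness, in systems where faithfulness itself fails.

Our results concern finite state spaces and population distributions. For equilibria that are not flat, $\tau$-separation bounds the independencies but need not match them. It remains open whether Theorem 3(ii) holds without condition (1) at isolated equilibria, and how far agents in general sequential games can be identified without background knowledge.

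## SUPPLEMENTARY MATERIAL

### S.1 Examples 1 and 2 in Detail

In Example 1, the entries are almost surely distinct, so there is at most one saddle point. A given entry is the smallest in its row and the largest in its column with probability $((m-1)!)^2/(2m-1)!$. A saddle point therefore exists with probability $(m!)^2/(2m-1)!$ (Goldman, 1957). Without one, both agents mix, because best responses to pure actions are unique. Indifference gives $X\perp Y$ and $Z\perp Y$, while distinct entries give $Y\not\perp\{X,Z\}$.

In Example 2, put $r_w=E[X\mid W=w]$ and $m_x=E[Z\mid X=x]$. Agent $X$ is indifferent if $m_x(2w-x)$ does not depend on $x$. Agent $Z$ is indifferent if $E[W\mid X=x]=x/2$. These conditions read

$$m_+=3m_-,\qquad m_-=3m_+,\qquad r_+-3r_-=2,\qquad 3r_+-r_-=2.$$

The system is nonsingular, with solution $m_\pm=0$ and $r_\pm=\pm\frac12$. By the implicit function theorem, a strictly positive solution persists for all nearby $\theta$. Both agents are indifferent there, so it is an equilibrium for all small trembles.

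### S.2 Proofs

We use two elementary facts.

*Orthogonality.* Let $P$ be positive and Markov to $G$. Let $\mathcal H_X$ be the space of functions $g$ of $\mathrm{Fa}(X)$ with $E[g\mid\mathrm{Pa}(X)]=0$. The orthogonal projection onto $\mathcal H_X$ in $L^2(P)$ is

$$\Pi_Xf=E[f\mid\mathrm{Fa}(X)]-E[f\mid\mathrm{Pa}(X)].$$

These spaces are mutually orthogonal. Indeed, if $X'\notin\mathrm{De}(X)$, then $\mathrm{Fa}(X')$ consists of non-descendants of $X$, given which every $g\in\mathcal H_X$ has mean zero.

*Binary witnesses suffice.* A binary distribution extends to larger state spaces by splitting state $1$ of each variable with independent private randomness. This preserves positivity and all conditional independencies and dependencies.

**Proof of Lemma 1.** There are finitely many patterns $\Sigma=(\Sigma_{X,s})$. Fix one, with its set $T$ of tuned edges, and choose a reference action $x_0$ in each $\Sigma_{X,s}$. Then (2) consists of $k=\sum_{X,s}(|\Sigma_{X,s}|-1)$ equations. Let $\mathcal Z$ be their solution set among all positive tables $(\theta,\pi)$.

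*$\mathcal Z$ is an analytic manifold of codimension $k$.* The equations of the agents with goal $Y$ involve only the tables of $\mathrm{An}(Y)$, and they are linear in the table of $Y$. A linear combination of them has the form $\sum_X E[g_Xu_X(Y)]$, where $g_X\in\mathcal H_X$ is the corresponding combination of the linearly independent functions

$$\frac{\mathbf 1[x,s]}{P(x,s)}-\frac{\mathbf 1[x_0,s]}{P(x_0,s)}.$$

Suppose that its derivative with respect to the table of $Y$ vanishes. By (1), each $g_X$ is a function of $\mathrm{Pa}(Y)$. Moving mass from $y'$ to $y$ in any one row of the table shows that

$$\sum_X\bigl(u_X(y)-u_X(y')\bigr)g_X=0\qquad\text{for all }y,y'.$$

The $g_X$ are orthogonal and the $u_X$ are non-constant, so all $g_X$ vanish. Now order the goals topologically. The Jacobian with respect to their tables is block triangular, and each diagonal block has full row rank. The implicit function theorem proves the claim.

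*$\mathcal Z$ is connected.* Move the tables to the uniform table along straight segments, one at a time, in reverse topological order. While the table of $v$ moves, the equations of earlier goals are unaffected. Those of later goals hold because their tables are already uniform. Those of $v$ are linear in its table and hold at both ends of the segment. Thus the path stays in $\mathcal Z$.

*Conclusion.* An independence statement is the vanishing of a polynomial in the tables. Suppose that it fails for some member of $\mathcal M(G,T)$. The tables of that member lie in $\mathcal Z$. The polynomial is thus a nonzero analytic function on a connected manifold, and its zero set $\mathcal N$ is null in $\mathcal Z$. Consider the smooth map

$$\varphi(\theta,\pi)=\bigl(\theta,\ (\pi_X(x\mid s))_{x\notin\Sigma_{X,s}}\bigr).$$

Its target has the same dimension as $\mathcal Z$, so $\varphi(\mathcal N)$ is null. If $\pi$ is an equilibrium for $(\theta,\varepsilon)$ with pattern $\Sigma$, then $\varphi(\theta,\pi)$ is a fixed coordinate projection of $(\theta,\varepsilon)$. Hence the parameters that admit such an equilibrium in $\mathcal N$ form a null set. Take the finite union over patterns and statements. $\square$

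We split Theorem 1 into two lemmas.

**Lemma 2.** Each step of Definition 6 produces a tuned graph and preserves the set of marginals on $O$ of the model.

**Proof.** For Step 1, marginalize in one direction and add independent uniform variables in the other.

For Step 2, let $V=\mathrm{An}(O)$, and let $X\to Y$ be silent with region $R$. Denote the new graph by $(G',T')$. In it, $Y$ has the parents $N=\mathrm{Pa}(Y)\setminus\mathrm{De}(X)$. If a tuned edge $X'\to Y$ survives, then $\mathrm{Fa}(X')$ avoids $\mathrm{De}(X)$ and lies in $N$. So $(G',T')$ is a tuned graph. If it is deleted, then $Y$ is not a descendant of $X'$ in $G'$, and its constraint follows from the Markov property. Hence $\mathcal M(G',T')\subseteq\mathcal M(G,T)$.

For the converse, we first show that $R$ consists of proper ancestors of $Y$. Every node of $R$ has a directed path to $O$, which by silence must meet $Q\subseteq\mathrm{An}(Y)$. Next, let $J$ consist of $Y$ and all nodes whose family meets $R$. The families of these nodes lie in $R\cup Q\subseteq \mathrm{An}(Y)$. Summing the factorization of any positive Markov distribution over $R$ gives

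$$P(x_{V\setminus R})=\kappa(x_Q)\prod_{v\notin J}p_v,\qquad \kappa=\sum_{x_R}\prod_{v\in J}p_v.$$

The same identity holds within $\mathrm{An}(Y)$, where only $p_Y$ involves $Y$. Therefore

$$P(Y\mid\mathrm{Fa}(X))=\kappa\Big/\sum_y\kappa, \tag{3}$$

and $\sum_y\kappa$ does not involve $p_Y$. It follows that the marginal on $V\setminus R$ depends on $p_Y$ only through $P(Y\mid\mathrm{Fa}(X))$.

Given $P\in\mathcal M(G,T)$, define $P'$ by replacing $p_Y$ with $P(Y\mid N)$. The set $N$ contains $\mathrm{Pa}(X)$ and no descendant of $X$, so

$$P'(y\mid x,s)=\sum_{x_N}P(y\mid x_N)P(x_N\mid s)=P(y\mid s)=P(y\mid x,s).$$

Thus $P'$ and $P$ agree on $V\setminus R$, which contains $O$.

It remains to check the constraints in $T'$. Those with head $Y$ hold because the law of $N\cup\{Y\}$ is unchanged. For any other head $Y'$, the law of $\mathrm{Fa}(Y')$ is unchanged: either $Y'\notin\mathrm{De}(Y)$, or $Y'$ is a proper descendant of $Y$ and its family avoids $R$. Hence $P'\in\mathcal M(G',T')$. $\square$

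**Lemma 3.** Suppose that $V=\mathrm{An}(O)$ and that no edge is silent for $O$. Let distinct $a,b\in O$ be joined by a path in the moral graph whose interior avoids $O$. Then $a\not\perp b\mid O\setminus\{a,b\}$ for some $P\in\mathcal M(G,T)$.

**Proof.** Let all variables take values in $\{0,1\}$, and put $L=V\setminus O$. Call two nodes *linked* if their families share a node of $L$. Each edge of the path lies in the family of some node, and these nodes lie in one connected component $K$ of the link relation. Put

$$N(I)=\bigcup_{v\in I}\mathrm{Fa}(v)\quad(I\subseteq K),\qquad \ell=|N(K)\cap L|.$$

Then $a,b\in N(K)$, and

$$\mathrm{Fa}(v)\cap N(K)\cap L\ne\emptyset\quad\Longrightarrow\quad v\in K. \tag{4}$$

*Step 1: a family of distributions.* Let $\mu$ be the product measure under which each variable equals $1$ with probability $\delta$. Given $t\in\mathbb R^K$, define the tables of $P_t$ in topological order. For $v\notin K$, let $p_v=\mu(x_v)$. For $v\in K$, let $m_v=\prod_{u\in\mathrm{Pa}(v)}x_u$ and

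$$p_v=\mu(x_v)\bigl(1+t_v(x_v-\delta)\psi_v\bigr),\qquad \psi_v=m_v-\sum_{X:\,X\to v\in T}\Pi_Xm_v.$$

The projections refer to the law of the earlier nodes, which is already defined. Each $\psi_v$ is a function of $\mathrm{Pa}(v)$. The tables are normalized, analytic at $t=0$, and positive for small $t$. Orthogonality gives $\Pi_X\psi_v=0$ for each $X\to v$ in $T$. Hence $P_t\in\mathcal M(G,T)$.

Write $\rho_S=P_t(x_S)/\mu(x_S)$, and let $\rho^{ij}$ be the value of $\rho_O$ when $x_a=i$, $x_b=j$ and all other variables in $O$ equal $1$. The corresponding conditional log odds ratio is

$$\lambda=\log\rho^{11}-\log\rho^{10}-\log\rho^{01}+\log\rho^{00}.$$

For a function $f$ of $(t,\delta,x)$, let $f_I$ be its Taylor coefficient of $\prod_{v\in I}t_v$ at $t=0$. We will show that, as $\delta\to0$,

$$\lambda_K=\delta^\ell+O(\delta^{\ell+1}). \tag{5}$$

For a small fixed $\delta$, it follows that $\lambda\ne0$ for some small $t$, which proves the lemma.

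*Step 2: counting powers of $\delta$.* Let $z(S,x)$ be the number of $u\in S$ with $x_u=0$. Call $f$ *tame* if $f_I(x)=O(\delta^{z(N(I),x)})$ for all $I\subseteq K$ and all $x$. We use four properties.

- Sums and products of tame functions are tame, since $N(I\cup J)=N(I)\cup N(J)$.
- If $f$ is tame and $f_\emptyset=1$, then $1/f$ and $\log f$ are tame. Their coefficients at $I$ are fixed linear combinations of products $f_{I_1}\cdots f_{I_r}$ over partitions of $I$.
- Averaging one coordinate under $\mu$ preserves tameness, since the value $1$ has weight $\delta$.
- If a tame function does not depend on $x_u$, we may count $u$ as a zero in its bound.

The function $e_v=t_v(x_v-\delta)m_v$ is tame. Its only coefficient vanishes if a parent is $0$, and is $O(\delta)$ if $x_v=0$. The factor $p_v/\mu(x_v)$ is $1+e_v$ plus a signed sum of *corrections*

$$c=t_v(x_v-\delta)\,E_t[m_v\mid S],\qquad S\in\{\mathrm{Fa}(X),\mathrm{Pa}(X)\},\quad X\to v\in T.$$

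Let $U$ be the set of nodes before $v$. Then $c$ is the $\mu$-average of $e_v\rho_U$ over $U\setminus S$, divided by $\rho_S$. By induction along the order, all corrections and all densities $\rho_S$ are tame, and the densities have constant term $1$.

The function $\log\rho_O$ is tame and does not depend on $x_L$. Since $a,b\in N(K)$, the last three terms of $\lambda$ contribute $O(\delta^{\ell+1})$ to $\lambda_K$. In any partition of $K$ into at least two parts $I_j$, two of the sets $N(I_j)$ share a node of $L$, because $K$ is connected. Hence

$$\lambda_K=(\rho^{11})_K+O(\delta^{\ell+1}).$$

*Step 3: the main term.* Set $x_O=1$. Then $\rho^{11}$ is the $\mu$-average over $x_L$ of $\prod_{v\in K}(1+e_v)$, plus that of finitely many terms $\pm cg$, where $c$ is a correction and $g$ is tame.

The first product has the coefficient $\prod_{v\in K}(x_v-\delta)m_v$ at $K$. Every $u\in N(K)\cap L$ has a child because $V=\mathrm{An}(O)$, and this child is in $K$ by (4). So the coefficient vanishes unless all these $\ell$ variables equal $1$. Its average is $\delta^\ell(1-\delta)^{|K|}$.

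*Step 4: the corrections.* Let $c$ belong to the tuned edge $X\to Y$, and put $Q=\mathrm{Fa}(X)\cup\{Y\}$. The coefficient $(cg)_K$ is the sum of $c_Jg_{K\setminus J}$ over all $J$ with $Y\in J\subseteq K$. Fix such a $J$. We have $Q\subseteq N(J)$. Put

$$R_J=N(J)\setminus Q,\qquad L_J=L\cap\bigl(Q\cup N(K\setminus J)\bigr).$$

Since $c$ depends only on $x_Q$, all of $R_J$ counts as zeros in its bound. Thus

$$c_Jg_{K\setminus J}=O\bigl(\delta^{|R_J|+z(L_J,x)}\bigr),$$

and the average over $x_L$ is $O(\delta^{|R_J|+|L_J|})$.

The sets $R_J$ and $L_J$ lie in $N(K)$ and cover $N(K)\cap L$. So the exponent is at least $\ell$, with equality only if $R_J\subseteq L$ and $R_J\cap N(K\setminus J)=\emptyset$. Suppose that equality holds. A node whose family meets $R_J$ lies in $K$ by (4), and therefore in $J$. Its family is then contained in $R_J\cup Q$. Since also $\mathrm{Pa}(Y)\subseteq R_J\cup Q$, the region of $X\to Y$ lies in $R_J\subseteq L$. This makes the edge silent, a contradiction.

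All corrections therefore contribute $O(\delta^{\ell+1})$, which proves (5). $\square$

**Proof of Theorem 1.** By Lemma 2, we may work in the final graph of Definition 6. There, $d$-separation implies independence. Otherwise, take a shortest path from $A$ to $B$ in the moral graph that avoids $C$. Its interior avoids $O$. By Lemma 3, its endpoints are dependent given the rest of $O$ in some member of the model. By weak union, that member violates $A\perp B\mid C$. $\square$

**Proof of Theorem 2.** The implication follows from Lemma 1 and Theorem 1. The distribution of a flat equilibrium lies in $\mathcal M(G,T(\pi))$, so Theorem 1 also gives the converse. $\square$

**Proof of Corollary 1.** Fix a pattern $\Sigma$, a set $O$ as stated, and a tuned edge $X\to Y$ that is silent for $O$. No family of a mixing agent meets its region. Thus (3) involves only $\theta$ and the tables of non-mixing agents, which are affine functions of $\varepsilon$ once $\Sigma$ is fixed. An indifference equation of $X$ is then a rational equation in the parameters alone. It is not an identity, since the table of $Y$ can depend on $X$ only and give the two actions different expected utilities. So it holds only on a null set. Take the finite union over all choices and apply Theorem 2. $\square$

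**Proof of Theorem 3.** Write $T=T(\pi)$ and fix a topological order.

(i) Let $A\in\mathcal A(G,T)$ with $|A|\ge2$. On $\{\pm1\}^V$, consider the noisy parity

$$P(x)=2^{-n}\Bigl(1+\tfrac12\prod_{u\in A}x_u\Bigr).$$

It is Markov to $G$. It satisfies $a\not\perp b\mid O\setminus\{a,b\}$ exactly if $\{a,b\}\subseteq A\subseteq O$. So it lies in $\mathcal M(G,T)$ and has $A$ as an association. By Lemma 1, so does the equilibrium distribution.

Now let $A\notin\mathcal A(G,T)$, with last node $v$. If some $a\in A$ is outside $\mathrm{Fa}(v)$, then $v\perp a\mid(A\cup\mathrm{Pa}(v))\setminus\{v,a\}$ in every Markov distribution. Otherwise, $\{X,Y\}\subseteq A\subseteq\mathrm{Fa}(X)\cup\{Y\}$ for a tuned edge, and $X\perp Y\mid\mathrm{Pa}(X)$ holds in the model. So $A$ is not an association of any member of $\mathcal M(G,T)$, which includes the flat equilibria.

(ii) An edge outside $T$ belongs to $\mathcal A(G,T)$. Let $X\to Y$ be in $T$, and let $W$ be the last parent of $Y$, where possibly $W=X$. A set $A$ with $\{W,Y\}\subseteq A\subseteq\mathrm{Fa}(Y)$ can be excluded from $\mathcal A(G,T)$ only by the edge $W\to Y$, which joins its last two nodes. If this edge is not tuned, then $\{X,W,Y\}\in\mathcal A(G,T)$. If it is tuned, Corollary 1 with $O=V$ gives a node $U\in\mathrm{Pa}(Y)\setminus\mathrm{Fa}(W)$. Then $\{X,U,W,Y\}\in\mathcal A(G,T)$.

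(iii) If $W=X$, the last set has three elements. If $W\ne X$ and $W\to Y$ is tuned, the hypothesis gives $X\notin\mathrm{Fa}(W)$, so we may take $U=X$. $\square$

**Proof of Proposition 1.** The proof of Theorem 3(i) shows that $\mathcal A(G,T)$ consists of the singletons and the associations of members of $\mathcal M(G,T)$. So the model determines it.

Conversely, let $H$ denote entropy under a positive $P$, and define $h$ by $H(S)=\sum_{\emptyset\ne A\subseteq S}h(A)$. Then $H(v\mid\mathrm{Pa}(v))$ is the sum of $h(A)$ over $v\in A\subseteq\mathrm{Fa}(v)$. Likewise, $-I(X;Y\mid\mathrm{Pa}(X))$ is its sum over $\{X,Y\}\subseteq A\subseteq\mathrm{Fa}(X)\cup\{Y\}$. Each $A$ occurs for at most one node and at most one tuned edge. Hence

$$\sum_{A\in\mathcal A(G,T)}h(A)-H(V)=\Bigl[\sum_vH(v\mid\mathrm{Pa}(v))-H(V)\Bigr]+\sum_{X\to Y\in T}I(X;Y\mid\mathrm{Pa}(X)).$$

All terms on the right are nonnegative, and they all vanish exactly if $P\in\mathcal M(G,T)$. So $\mathcal A(G,T)$ determines the model. $\square$

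**Proof of Theorem 4.** The bound on the number of tests is immediate.

(i) Let $O$ be the set of variables in a test of Step 2. If $O\subseteq D$, then $\mathrm{An}(O)$ contains no tuned edge. If $O\supseteq D$, Corollary 1 applies. In both cases, the test reports $d$-separation. For a non-adjacent pair, let $a$ be the later node in a topological order that lists $D$ first. The test with $S=\mathrm{Pa}(a)$ then finds independence, so the skeleton is correct. The middle node of an unshielded path lies outside a $d$-separating set exactly if it is a collider. Skeleton and unshielded colliders determine the Markov equivalence class (Verma and Pearl, 1990).

(ii) By Theorem 2, independence coincides with $\tau$-separation. Since agents are roots, the region of a tuned edge $X'\to Y'$ contains all ancestors of $Y'$ other than $X'$ and $Y'$.

*Every mixing agent $X$ passes Step 1.* Let $Y=Y_X$, so that $X\perp Y$. The node $Y$ has an ancestor outside $\mathrm{De}(X)$. Otherwise, $X\to Y$ would be silent for the set consisting of $Y$ and the mixing agents, contrary to Corollary 1. Hence there is an edge $Z\to W$ with $Z\notin\mathrm{De}(X)$ and $W\in\mathrm{De}(X)\cap\mathrm{An}(Y)$. We have $X\perp Z$.

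Let $O\supseteq\{X,Y,Z\}$, and consider $Z\to W$ together with all edges on directed paths from $X$ to $Y$. Suppose that one of them is first deleted at a silent edge $X'\to Y'$. At that moment, $X\in O$ is a proper ancestor of $Y'$, which forces $X'=X$ and $Y'=Y$. But then $Z\in O$ lies in the region, a contradiction. So $X\to Y$ survives, and $X\not\perp Y\mid O\setminus\{X,Y\}$.

*No other node $v$ passes Step 1.* Suppose that $v\perp w$ and $v\perp z$. We find an $S$ with $v\perp w\mid S\cup\{z\}$.

First, $v$ is dependent on each of its proper descendants. Indeed, a directed path from $v$ contains no mixing agent. Noisy copying along it, with all other variables independent, is therefore in $\mathcal M(G,T(\pi))$, and Lemma 1 applies. Thus $w,z\notin\mathrm{De}(v)$. If $w\notin\mathrm{Pa}(v)$, take $S=\mathrm{Pa}(v)$. Otherwise, $w\to v$ is tuned by Theorem 3(i), and we show that $S=\emptyset$ works.

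Run Definition 6 for $O=\{v,z\}$. Since goals are distinct, only the step at $w\to v$ can delete edges into $v$. This edge eventually becomes silent. If it did not, it would remain in the final graph, where $v$ and $z$ have no common ancestor, and it would be silent there.

The steps up to and including its deletion are also valid for $\{v,w,z\}$. Until then, $w$ is an ancestor of $v$. Moreover, the region of another tuned edge cannot contain $w$ without containing its neighbour $v$, and the region $R$ of $w\to v$ excludes $w$ by definition.

After the deletion, the proper ancestors of $v$ lie in $R$, and their children lie in $R\cup\{v\}$. Neither $w$ nor $z$ lies in $R\cup\mathrm{De}(v)$. So $v$ has no common ancestor with either of them, and Lemma 2 gives $v\perp\{w,z\}$. In particular, $v\perp w\mid z$.

Step 1 thus returns the mixing agents, and (i) applies. Every edge at a mixing agent, other than the one to its goal, is an association by Theorem 3(i). This identifies the goals. $\square$
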